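# Anything goes in stable games: The limits of local-to-global principles for gradient-based learners

Claude

*Autonomous unpublished manuscript*

**Abstract.** When does local stability control the global behavior of interacting learners? Hofbauer and Sigmund conjectured that, under multiplicative weights in a quadratic game, an equilibrium that is stable for all learning rates attracts every interior orbit. A periodic counterexample was found recently. We show that the failure is total, and that it survives a whole hierarchy of stronger hypotheses. Fix any $k$, and require stability even when every player preconditions $k$ copies of the game as it pleases. Games with this property realize every smooth flow on every closed manifold, to any accuracy, on an attractor carrying one extra clock variable. We also locate the point where a local-to-global principle takes over. For $n$ players, a stability test forces global convergence only once its width reaches $(1+o(1))\sqrt{2n}$.

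> *"The ability to reduce everything to simple fundamental laws does not imply the ability to start from those laws and reconstruct the universe."*
> – from **More is Different** by Anderson (1972)

## 1 Introduction

Most guarantees for interacting learners are local. One linearizes at an equilibrium, checks eigenvalues, and perhaps checks that the answer survives changes of learning rate. The real concern is global: where will the learners go?

Balduzzi et al. (2020) connected the two for smooth markets (SM-games), in which interactions are pairwise zero-sum. They called for further *local-to-global principles*. The natural candidate is to keep the robustness to learning rates that SM-games enjoy, and drop the zero-sum bookkeeping. This paper shows how little that candidate buys, and measures how far it must be strengthened.

### 1.1 Overview

Section 2 sets up quadratic games under multiplicative weights, whose dynamics are the Lotka–Volterra equations. Section 3 defines **stability at width $k$**. Width 1 gives a unique Nash equilibrium. Width 2 gives local stability for all learning rates, in all subgames, robustly. Width $2k$ allows arbitrary $k\times k$ preconditioners. Strongly concave SM-games are stable at every width.

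Section 4 finds the **critical width**. Stability at width $\lfloor\sqrt{2n}\rfloor$ forces global convergence in $n$-player games, and stability at width $(1-o(1))\sqrt{2n}$ does not (theorem 4).

Section 5 contains the main result, **universality** (theorem 7). At every fixed width, stable games can emulate any smooth dynamical system on an attractor. The difficulty is that a feedback loop strong enough to sustain an attractor will usually be detected by some linearization. We build a channel that transmits a particular nonlinear signal almost perfectly, while attenuating everything that a width-$k$ test can send through it.

### 1.2 Related work

The conjecture is from Hofbauer & Sigmund (1988, 1998). The preprint arXiv:2612.39706 proves it for three species, and reports a recent computer-assisted counterexample with four species and a periodic orbit. These are the closest results to ours. They leave open how complicated the dynamics can be, and whether a stronger local hypothesis repairs the conjecture. Other failures of local-to-global reasoning include the Markus–Yamabe counterexample of Cima et al. (1997) and the nonconcave games of Letcher (2021).

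Universality without our stability constraint is known for competing species (Smale, 1976), Lotka–Volterra systems (Kozlov & Vakulenko, 2013) and replicator dynamics (Andrade et al., 2021). Our last step uses the same general method as Kozlov and Vakulenko, realization of vector fields on slow manifolds (Poláčik, 1991; Vakulenko, 2000). We combine it with phase reduction (Hoppensteadt & Izhikevich, 1997) and approximation by ridge functions (Pinkus, 1999).

The width hierarchy interpolates between P-matrices (Fiedler & Pták, 1962) and diagonal stability (Barker et al., 1978); see also Kraaijevanger (1991). The upper bound on the critical width combines known ingredients, including rank reduction (Barvinok, 1995; Pataki, 1998). The matching lower bound is new. It uses theta quotients of the kind familiar from waves in the Toda and Volterra lattices (Toda, 1989).

### 1.3 Caveat

Time is continuous throughout. Universality means $C^r$ approximation rather than exact conjugacy, and we do not bound the number of players it needs. The periodic orbits in theorem 4, which use an asymptotically optimal number of players, are not claimed to be attracting.

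### 1.4 Notation

A matrix is *Hurwitz* if its eigenvalues have negative real parts. An *attractor* is an asymptotically stable compact invariant set. A *stable cycle* is a nonconstant periodic orbit whose nontrivial Floquet multipliers lie inside the unit circle. All proofs are deferred to the appendix.

| quantity | symbol | where |
|---|---|---|
| interaction matrix | $A$ | (1) |
| deviation from equilibrium | $x=w-w^*$ | (1) |
| logarithmic coordinates | $y=\log w$ | (3) |
| width | $k$ | (4) |
| critical width | $k^*(n)$ | section 4 |

## 2 Quadratic games

**Definition 1.** In a **quadratic game**, firm $i\in\{1,\dots,n\}$ chooses $w_i\ge0$ and earns
$$\pi_i(w)=c_iw_i+\tfrac12A_{ii}w_i^2+\sum_{j\ne i}A_{ij}w_iw_j .$$
We assume $c=-Aw^*$ for a positive vector $w^*$. Under **multiplicative weights** with learning rates $\eta_i>0$,
$$\dot w_i=\eta_iw_i\,\partial_i\pi_i(w)=\eta_iw_i\,(Ax)_i,\qquad x=w-w^*. \tag{1}$$

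The game is an SM-game when $A_{ij}=-A_{ji}$ for all $i\neq j$. Replacing $w_i$ by $w_i/w_i^*$ and $A$ by $\operatorname{diag}(\eta)A\operatorname{diag}(w^*)$ gives the normal form
$$\dot w_i=w_i\big(A(w-\mathbf 1)\big)_i. \tag{2}$$
We say $A$ is **globally stable** if $\mathbf 1$ is asymptotically stable and attracts every positive solution of (2).

### 2.1 Gradient ascent

In logarithmic coordinates, (2) reads
$$\dot y=A(e^y-\mathbf 1). \tag{3}$$
This is ordinary simultaneous gradient ascent on the profits $A_{ii}(e^{y_i}-y_i)+y_i\sum_{j\ne i}A_{ij}(e^{y_j}-1)$. Our examples are therefore also examples of gradient ascent in smooth games. The Jacobian at $y$ is $A\operatorname{diag}(e^y)$.

### 2.2 Learning rates

The matrix $A$ is **D-stable** if $DA$ is Hurwitz for every positive diagonal $D$. Equivalently, the equilibrium is exponentially stable for all learning rates. Equivalently again, the Jacobian of (3) is Hurwitz at every point. The Hofbauer–Sigmund conjecture asserted that D-stable matrices are globally stable.

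## 3 Stability at width $k$

Let the firms operate in $k$ copies of the market, and let firm $i$ move in direction $x_i\in\mathbb R^k$. Its forecast of the profit from this move changes at rate $\langle x_i,(Ax)_i\rangle$, where $(Ax)_i=\sum_jA_{ij}x_j$. We require that every joint move disappoints somebody.

**Definition 2.** The matrix $A$ is **stable at width $k$** if the only $x_1,\dots,x_n\in\mathbb R^k$ with
$$\langle x_i,(Ax)_i\rangle\ge0\quad\text{for all } i \tag{4}$$
are $x_1=\dots=x_n=0$.

The condition gets stronger as $k$ grows. Up to a factor of two, it expresses robustness to preconditioning.

**Proposition 1 (what width buys).**

1. *Stability at width $k$ is an open condition. It is preserved by positive row and column scalings, principal submatrices and direct sums.*
2. *At width 1, every $A_{ii}$ is negative and $w^*$ is the only Nash equilibrium.*
3. *At width $2k$, the matrix $D(A\otimes I_k-Q)$ is Hurwitz for all block-diagonal symmetric $D\succ0$ and $Q\succeq0$ with $k\times k$ blocks. In particular, width 2 implies D-stability.*
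4. *Suppose $A$ is not stable at width $k$. Then for every $\epsilon>0$ there are a principal submatrix $A'$ of $A+\epsilon I$ and a block-diagonal $D\succ0$ such that $D(A'\otimes I_k)$ has eigenvalue 1.*

### 3.1 Examples

1. *SM-games* with all $A_{ii}<0$ are stable at every width, since the terms in (4) sum to $\sum_iA_{ii}|x_i|^2$.
2. *Diagonally stable games* satisfy $\Lambda A+A^\top\Lambda\prec0$ for some positive diagonal $\Lambda$. After rescaling profits, their gradients are those of an SM-game plus a shared strongly concave objective. A weighted sum shows that they are stable at every width.
3. *Hierarchies*, where $A$ is triangular with negative diagonal, are stable at every width. To see this, consider the first firm in the hierarchy with $x_i\neq0$.

## 4 From Local to Global

The **critical width** $k^*(n)$ is the least $k$ such that every $n\times n$ matrix that is stable at width $k$ is globally stable. It is finite, because a wide enough test recovers the bookkeeping of a market.

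**Proposition 2 (wide tests suffice).** *If $A$ is stable at width $k$ and $n<(k+1)(k+2)/2$, then $A$ is diagonally stable, and hence globally stable.*

### 4.1 Cycles that narrow tests cannot see

Along a periodic orbit of (2), the product $x_i(Ax)_i$ is the time derivative of $w_i-\log w_i$, so it has mean zero. The functions $x_i(t)$ thus satisfy (4) as vectors in $L^2$. To hide a cycle, we need signals whose orthogonality relations cannot be reproduced in few dimensions.

Our signals come from a clock with $N$ ticks, where $N\ge5$ is prime. Index coordinates by $\mathbb Z_N$. Let $E=\mathbf 1^\perp\subset\mathbb R^N$ and $\bar e_j=e_j-\frac1N\mathbf 1$, and let $R$ be the reflection $e_j\mapsto e_{-j}$. Call $[j,j+1]\subset\mathbb R/N\mathbb Z$ *cell $j$*. Define the **profiles**
$$
\begin{aligned}
h^{j,s}&=\sum_{i=1}^s(e_{j-i}-e_{j+i}), && j\in\mathbb Z_N,\quad 1\le s\le\tfrac{N-1}2,\\
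h^{i}&=e_{-1}-e_1-e_i+e_{i+1}, && 2\le i\le N-3 .
\end{aligned}
$$
There are $n_N=N(N+1)/2-4$ of them, and we list them as $h_\alpha$. The **peak** $j(\alpha)$ is $j$ for $h^{j,s}$ and $0$ for $h^i$. By inspection, each profile $h=h_\alpha$ has two properties:

- **(P1)** Its entries are integers with sum zero, and $h_l-h_{l-1}\ge-1$ for all $l$.
- **(P2)** The continuous periodic function $Y_\alpha$ with slope $h_l$ on cell $l$ and maximum $0$ vanishes exactly on cell $j(\alpha)$.

Call a family of vectors $p_\alpha\in E$ **symmetric** if $p^{j,s}=\kappa_s\bar e_j$ with $\kappa_s>0$, and $p^{N-1-i}=Rp^i$. The **reference family** $p_\alpha=\bar e_{j(\alpha)}$ is symmetric.

**Lemma 3 (rigidity of the clock).** *Let $(p_\alpha)$ be symmetric, and let $z$ denote an $N\times k$ matrix with columns in $E$.*

1. *There are weights $\lambda_\alpha>0$ such that $\sum_\alpha\lambda_\alpha\langle p_\alpha^\top z,h_\alpha^\top z\rangle=0$ for all $z$.*
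2. *Suppose $k\le N-4$ and a positive multiple of $(p_\alpha)$ is close enough to the reference family. If $\langle p_\alpha^\top z,h_\alpha^\top z\rangle\ge0$ for all $\alpha$, then $z=0$.*

### 4.2 The critical width

Elliptic functions turn the clock into an exact solution of (2), with one firm per profile.

**Theorem 4 (critical width).** *For every prime $N\ge5$ there is a game with $N(N+1)/2-4$ players that is stable at width $N-4$ and has a nonconstant positive periodic orbit. Consequently*
$$k^*(n)=(1+o(1))\sqrt{2n}.$$

For $n=n_N$, the bounds give $N-3\le k^*(n)\le N-1$. Asymptotically, then, global convergence requires the same width as diagonal stability does.

## 5 Dynamics of Stable Games

### 5.1 A hidden attractor

The next step is to make a hidden cycle attract. We use lemma 3 to build a layer of firms that reproduces the clock signal but contracts every width-$k$ solution of (4). Stacking many layers opens an arbitrarily large gap between the true gain and the gain visible to the test. We then place the stack in the feedback loop of a weakly damped oscillator.

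**Theorem 5 (stable cycles).** *For every $k$ there is a matrix, stable at width $k$, for which (2) has a positive stable cycle.*

### 5.2 Universality

Shifting the phase of a cycle meets no restoring force. Arbitrarily weak interactions can therefore program the relative phases of many copies of one cycle.

Let $M$ be a closed smooth manifold and $F$ a smooth vector field on it. We say $A$ **realizes $F$ to $C^r$-accuracy $\epsilon$** if (2) has an attractor in the open orthant that is a $C^r$ manifold, with coordinates $(z,\theta)\in M\times\mathbb R/\mathbb Z$ in which
$$\dot z=\nu\big(F(z)+e(z,\theta)\big),\qquad\dot\theta=1,\qquad\|e\|_{C^r}<\epsilon,$$
for some constant $\nu>0$.

**Theorem 6 (one cycle is enough).** *Suppose (2) has a positive stable cycle of period 1. For all $M$, $F$, $r\ge1$ and $\epsilon>0$ there is a square matrix $C$ such that $(I+\nu C)\otimes A$ realizes $F$ to $C^r$-accuracy $\epsilon$ for all small $\nu>0$.*

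Since stability at width $k$ is an open condition, we obtain the main result.

**Theorem 7 (universality).** *For every width $k$, every smooth vector field $F$ on a closed manifold, every $r\ge1$ and every $\epsilon>0$, there is a quadratic game that is stable at width $k$ and realizes $F$ to $C^r$-accuracy $\epsilon$.*

The clock variable cannot simply be deleted from the statement. A stable game has only one interior rest point, so it cannot directly reproduce a flow with two hyperbolic rest points.

### 5.3 What the games look like

For large $k$, the games in theorem 7 look thoroughly safe. Each profit is strongly concave in its owner's action, and the Nash equilibrium is unique. The Jacobian of (3) is Hurwitz everywhere, for all learning rates and in all subgames. Every subgame with at most $k^2/2$ firms is diagonally stable. All of this survives small perturbations of the payoffs.

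Yet taking $M$ to be a finite set gives any number of coexisting attracting periodic orbits. Taking $F$ to be an Anosov flow gives an attractor on which every orbit has a positive Lyapunov exponent, since expanding cone fields survive $C^1$-small perturbations. In each case, an open set of initial conditions never converges to the equilibrium.

## 6 Discussion

SM-games have two attractive features: their equilibria are robust to learning rates, and their interactions cancel in aggregate. Our results separate the two. Robustness, even to preconditioners of any fixed size, is compatible with arbitrary dynamics. It forces convergence only at a width that grows with the population, and at essentially that width it also forces diagonal stability.

Two questions remain. How many players are needed for a chaotic attractor at width $k$? And can every flow without rest points be realized with no extra clock?

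# APPENDIX

## A Invariant Manifolds

Call a closed invariant $C^r$ submanifold **$r$-attracting** if it is $r$-normally hyperbolic with no unstable normal directions. Such a manifold is an attractor. We use four standard facts.

**(T1) Persistence** (Fenichel, 1971; Hirsch et al., 1977). Let $W$ be $r$-attracting for a diffeomorphism or flow. Then $W$ has a neighborhood whose largest invariant subset, for every $C^r$-small perturbation, is an $r$-attracting manifold. This manifold tends to $W$ in $C^r$ as the perturbation vanishes. In a smooth family it is jointly $C^r$ in the parameter.

**(T2) Slow manifolds** (Fenichel, 1979, together with T1). Consider a smooth system $\dot z=f(z,u)$, $\mu\dot u=g(z,u)$. Suppose $u=\sigma(z)$ is a smooth family of zeros of $g$ over a closed ball, along which $\partial_ug$ is Hurwitz. Suppose $\dot z=f(z,\sigma(z))$ has an $r$-attracting manifold $W$ inside the ball. Then for small $\mu>0$ the full system has an $r$-attracting manifold, which tends in $C^r$ to the graph of $\sigma$ over $W$.

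**(T3) Asymptotic phase** (Guckenheimer, 1975). Let $\gamma$ be a stable cycle of period 1 of a smooth vector field $f$. Near $\gamma$ there is a smooth map $\Theta$ to $\mathbb R/\mathbb Z$ with $\Theta(\gamma(t))=t$ and $\nabla\Theta\cdot f=1$.

**(T4) Transitivity** (Conley, 1978). An attractor of the flow restricted to an attractor is an attractor of the whole flow.

## B Proofs

### Proof of proposition 1

*Part 1.* Stability says that the continuous function $\min_i\langle x_i,(Ax)_i\rangle$ is negative on the unit sphere. By compactness, this is an open condition on $A$. Row scalings preserve the signs in (4), and column scalings are absorbed by rescaling the $x_i$. For principal submatrices, extend $x$ by zero. For direct sums, treat each block separately.

*Part 2.* Taking $x=e_i$ gives $A_{ii}<0$, so $w^*$ is a Nash equilibrium. Let $w$ be any Nash equilibrium and put $x=w-w^*$. For each $i$, either $(Ax)_i=0$, or $w_i=0$ and $(Ax)_i<0$. In both cases (4) holds, so $x=0$.

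*Part 3.* Let $x\in(\mathbb C^k)^n$ be an eigenvector whose eigenvalue $\lambda$ has $\operatorname{Re}\lambda\ge0$. Then $(Ax)_i=\lambda D_i^{-1}x_i+Q_ix_i$, so $\operatorname{Re}\,x_i^*(Ax)_i\ge0$ for all $i$. Identifying $\mathbb C^k$ with $\mathbb R^{2k}$ gives a nonzero solution of (4).

*Part 4.* Take a nonzero solution of (4), and restrict $A+\epsilon I$ to its support to get $A'$. Then $v_i=(A'x)_i$ satisfies $\langle x_i,v_i\rangle>0$. The positive-definite matrices
$$D_i=\frac{x_ix_i^\top}{\langle x_i,v_i\rangle}+I-\frac{v_iv_i^\top}{|v_i|^2}$$
send $v_i$ to $x_i$. ∎

### Proof of proposition 2

Suppose $A$ is not diagonally stable. Then the cone $\{\Lambda A+A^\top\Lambda:\Lambda\ge0\text{ diagonal}\}$ misses the open cone of negative-definite matrices. Separating the cones gives a nonzero $X\succeq0$ with $(AX)_{ii}\ge0$ for all $i$.

Choose such an $X$ of least rank $m$, and write $X=UU^\top$ with $U$ of size $n\times m$. Consider the linear map $\Psi(S)=\operatorname{diag}(AUSU^\top)\in\mathbb R^n$ on symmetric $m\times m$ matrices. Suppose $m(m+1)/2>n$, so that $\ker\Psi\neq0$. There are two cases.

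- The kernel contains a matrix $S$ that is not a multiple of $I$. Then some $S'=I+tS$ is positive semidefinite, singular and nonzero, and $\Psi(S')=\Psi(I)\ge0$.
- The kernel is spanned by $I$. Then $\Psi$ is onto. Pick $S$ with $\Psi(S)=\mathbf 1$ and put $S'=S-\lambda_{\min}(S)I$. Again $S'$ is positive semidefinite, singular and nonzero, with $\Psi(S')\geq0$.

In both cases $US'U^\top$ contradicts the minimality of $m$. Hence $m(m+1)/2\le n$, so $m\le k$. The rows of $U$ are then a nonzero solution of (4), which is a contradiction.

So $\Lambda A+A^\top\Lambda\prec0$ for some positive diagonal $\Lambda$. Volterra's function $\sum_i\Lambda_{ii}(w_i-1-\log w_i)$ is proper on the open orthant. Its derivative is $x^\top\Lambda Ax$, which is negative for $x\neq0$. Global stability follows. ∎

### Proof of lemma 3

Let $\mathcal S$ be the space of symmetric $N\times N$ matrices with zero row sums, with the trace inner product. Put $S_\alpha=\frac12(p_\alpha h_\alpha^\top+h_\alpha p_\alpha^\top)\in\mathcal S$. For $G=zz^\top$ we have $\langle p_\alpha^\top z,h_\alpha^\top z\rangle=\langle G,S_\alpha\rangle$. For every $G\in\mathcal S$,
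$$\langle G,S^{j,s}\rangle=\kappa_s\sum_{i=1}^s(G_{j,j-i}-G_{j,j+i}).$$
These all vanish iff $G_{j-s,j}=G_{j,j+s}$ for all $j$ and $s$. Since $N$ is prime, each $s$ generates $\mathbb Z_N$. Hence the orthogonal complement of the $S^{j,s}$ in $\mathcal S$ consists exactly of the circulant matrices.

*Part 1.* The matrix $\sum_je_j(h^{j,s})^\top$ is antisymmetric, and $\sum_jh^{j,s}=0$. Therefore $\sum_jS^{j,s}=0$ for each $s$.

Next, $h^{N-1-i}=-Rh^i$, so $S^{N-1-i}=-RS^iR$. Symmetric circulants satisfy $RGR=G$, so they are orthogonal to $\sum_iS^i$. It follows that $\sum_iS^i=\sum_{j,s}c_{j,s}S^{j,s}$ for some real $c_{j,s}$. Take $\lambda^i=1$ and $\lambda^{j,s}=c-c_{j,s}$ with $c$ large. These weights are positive, and $\sum_\alpha\lambda_\alpha S_\alpha=0$.

*Part 2.* By part 1, the inequalities force $\langle G,S_\alpha\rangle=0$ for all $\alpha$. It suffices to show that a nonzero $G\in\mathcal S$ with this property has rank at least $N-3$. The unit-norm matrices in $\mathcal S$ of rank at most $N-4$ form a compact set, so we need only consider the reference family.

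We know that $G_{ij}=g(i-j)$ for an even function $g$. The equations $\langle G,S^i\rangle=0$ say that $g(i+1)=g(i)$ for $2\le i\le N-3$. So $g$ is constant outside $\{0,\pm1\}$. The eigenvalues of $G$ on $E$ therefore have the form
$$a+b\cos(2\pi l/N),\qquad l=1,\dots,N-1.$$
At most two of them vanish unless $a=b=0$, in which case $G=0$. ∎

### Proof of theorem 4

**Step 1: theta functions.** For $T>0$ let
$$\vartheta(t)=\sum_{m\in\mathbb Z}\exp\Big(-\frac{T}{2N}\big(t-(m+\tfrac12)N\big)^2\Big).$$
This function is entire, even, $N$-periodic and positive on $\mathbb R$. It satisfies
$$\vartheta(t+2\pi\mathrm i/T)=-e^{2\pi^2/(TN)}e^{-2\pi\mathrm it/N}\,\vartheta(t). \tag{5}$$
By (5) and the argument principle, $\vartheta$ has exactly one zero $t_0$ modulo the lattice $N\mathbb Z+(2\pi\mathrm i/T)\mathbb Z$, and that zero is simple. Define
$$\chi_j(t)=\frac1T\,\frac{d}{dt}\log\frac{\vartheta(t-j)}{\vartheta(t-j-1)}.$$
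By (5), $\chi_j$ is elliptic for this lattice. Its poles are simple and lie at $t_0+j$ and $t_0+j+1$, with residues $1/T$ and $-1/T$. On $\mathbb R$ it is real and has mean zero. Since $\sum_j\chi_j=0$, the vector $\chi(t)$ lies in $E$.

The residues of an elliptic function sum to zero, and an elliptic function without poles is constant. Consequently, any elliptic function that is real on $\mathbb R$, and has only simple poles, all among the points $t_0+j$, equals a constant plus $p^\top\chi$ for a unique $p\in E$.

**Step 2: the orbit.** For a profile $h=h_\alpha$ let
$$w_\alpha(t)=c_\alpha\prod_j\left(\frac{\vartheta(t-j)}{\vartheta(t-j-1)}\right)^{h_j},$$
where $c_\alpha>0$ makes the mean over $[0,N]$ equal to 1. Under the shift in (5), each quotient is multiplied by $e^{-2\pi\mathrm i/N}$. Since $\sum_jh_j=0$, the function $w_\alpha$ is elliptic. The exponent of $\vartheta(t-j)$ is $h_j-h_{j-1}\ge-1$ by (P1), so all poles are simple. Hence, for a unique $p_\alpha\in E$,
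$$w_\alpha-1=p_\alpha^\top\chi,\qquad \dot w_\alpha/w_\alpha=T\,h_\alpha^\top\chi. \tag{6}$$

**Step 3: lemma 3 applies.** Let $T\to\infty$. Keeping the dominant term of the series gives $\frac1T\log\vartheta(t)\to-(t-N/2)^2/(2N)$ uniformly on $[0,N]$. The derivatives converge on $(0,N)$. Thus $\chi(l+\frac12)\to\bar e_l$, and $\frac1T\log w_\alpha\to Y_\alpha$ uniformly.

By (P2), $w_\alpha(l+\frac12)\to0$ for $l\ne j(\alpha)$. So $p_\alpha^\top\chi(l+\frac12)\to-1$ for these $l$. The corresponding vectors $\bar e_l$ form a basis of $E$, and therefore $p_\alpha\to N\bar e_{j(\alpha)}$.

It remains to check symmetry. The function $w^{j,s}$ has poles only at $t_0+j$ and $t_0+j+1$, and it is a translate of $w^{0,s}$. So $p^{j,s}=\kappa_s\bar e_j$, with $\kappa_s\to N$. Evenness of $\vartheta$ gives $\chi(1-t)=R\chi(t)$. Comparing means and logarithmic derivatives gives $w^i(1-t)=w^{N-1-i}(t)$, so $p^{N-1-i}=Rp^i$. Fix $T$ large enough for both parts of lemma 3 to apply.

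**Step 4: the game.** Let $P,H:E\to\mathbb R^{n_N}$ have rows $p_\alpha^\top$ and $h_\alpha^\top$. Give $\mathbb R^{n_N}$ the inner product with weights $\lambda_\alpha$. By lemma 3, $P$ is injective and $\langle Pz,Hz\rangle_\lambda=0$ for all $z\in E$.

Let $\Pi$ be the orthogonal projection onto the range of $P$. Define $B$ by $BP=H$ and $B=B\Pi$. Then $\Pi B$ is skew-adjoint, and hence so is
$$K=\Pi B+(I-\Pi)B-B^*(I-\Pi).$$
Set $A=TK-(I-\Pi)$. Since $AP=TH$, equation (6) says that $w(t)$ solves (2). It is positive, periodic and nonconstant.

Now let $x$ satisfy (4) at width $N-4$. The $\lambda$-weighted sum of the inequalities gives $-\|(I-\Pi)x\|_\lambda^2\ge0$. Hence $x=Pz$ for some matrix $z$ with columns in $E$. Then (4) reads $\langle p_\alpha^\top z,h_\alpha^\top z\rangle\ge0$ for all $\alpha$, and lemma 3 gives $z=0$. So $A$ is stable at width $N-4$.

**Step 5: counting.** Adding uncoupled firms with $A_{ii}=-1$ shows that $k^*(n)\ge N-3$ whenever $n\ge n_N$. By the prime number theorem, the largest admissible prime is $(1-o(1))\sqrt{2n}$. Proposition 2 gives $k^*(n)\le\lfloor\sqrt{2n}\rfloor$. ∎

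### Proof of theorem 5

Fix a prime $N\ge k+4$. All signals below have period $N$. We first prove a lemma about a single firm.

A **filter** with level $\beta>0$, input $a$ and output $x=w-\beta$ is a firm obeying
$$\dot w=Tw\,(a-x).$$
Let $a$ be continuous with mean zero. The equation for $1/w$ is linear, and shows that there is a unique positive periodic solution. This solution depends smoothly on parameters and has Floquet multiplier $e^{-T\beta N}$. Integrating $\dot w/w$ shows that its output has mean zero. Since $x>-\beta$, the mean of $|x|$ is at most $2\beta$.

For bounded periodic $a$ and $x$, call $x$ an **ideal response** to $a$ if there is a periodic Lipschitz function $Y$ such that, almost everywhere,
$$\dot Y=a-x,\qquad Y\le0,\qquad x\ge-\beta,\qquad (x+\beta)Y=0 .$$
This is the periodic version of Skorokhod's reflection problem.

**Lemma 8.** *Let $x$ be an ideal response to $a$. If continuous mean-zero inputs $a^T$ converge to $a$ in $L^1$ as $T\to\infty$, then their periodic outputs converge to $x$ in $L^1$.*

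*Proof.* Let $w$ be the periodic solution for $a^T$. Take a smooth positive periodic function $v$, and put $\tilde w=ve^{TY}$. Then $\tilde w$ solves the filter equation with input
$$\tilde a=a+\frac{\dot v}{Tv}+\tilde w-(x+\beta).$$
Almost everywhere,
$$\frac1T\frac d{dt}|\log w-\log\tilde w|\le|a^T-\tilde a|-|w-\tilde w|.$$
Integrating over a period gives $\|w-\tilde w\|_1\le\|a^T-\tilde a\|_1$. As $T\to\infty$, we have $\tilde w\to v\mathbb 1_{\{Y=0\}}$ in $L^1$. Also $x+\beta$ vanishes where $Y\neq0$. Therefore
$$\limsup_{T\to\infty}\|w-(x+\beta)\|_1\le2\|v-(x+\beta)\|_1 .$$
Since $x+\beta\ge0$, the right side can be made arbitrarily small. ∎

The game will consist of two oscillator firms, with deviations $u=(u_1,u_2)$, and a sequence of filters. The input $a_i$ of each filter is a linear combination of $u$ and the outputs of earlier filters. Its row of the interaction matrix is $(Ax)_i=a_i-x_i$, and its learning rate is $T$. For a filter, condition (4) implies
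$$|x_i|\le|a_i|. \tag{7}$$
Put $\omega=2\pi/N$. The **clock signal** is $c(t)=\bar e_l$ for $t$ in cell $l$. Its coordinates are $c_j=\mathbb 1_{[j,j+1]}-1/N$.

**Step 1: generating the clock.** Suppose $u=(\cos\omega t,\sin\omega t)$. Take a mean-zero sinusoid $a$ of large amplitude, and put $s=a+1/N$. On the unit interval preceding a downward zero of $s$, the function $s$ is positive and decreasing, because $N>4$. Its integral there exceeds 1 if the amplitude is large enough. After shifting the phase of $a$, there is thus a $\tau\in(0,1)$ such that $s$ decreases on $[0,\tau]$, with $s(\tau)=0$ and $\int_0^\tau s=1$.

At level $1/N$, the signal $x'=s\mathbb 1_{[0,\tau]}-1/N$ is an ideal response to $a$. Indeed, take $Y=0$ on $[0,\tau]$ and $Y(t)=\int_\tau^ts$ on $[\tau,N]$. On the latter interval, $s$ is first negative and then positive, with integral zero. So $Y$ is periodic and $Y\le0$.

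At level $1-1/N$, the signal $-c_0$ is an ideal response to $-x'$. Indeed, take $Y(t)=t-\int_0^{\min(t,\tau)}s$ on $[0,1]$, and $Y=0$ elsewhere. On $[0,1]$ this function is convex and vanishes at both ends, so $Y\le0$.

Use $N$ such pairs of filters, with the phase of $a$ shifted by $j=0,\dots,N-1$. Each shifted sinusoid is a linear combination of $u_1$ and $u_2$. Let $z^0$ be the projection onto $E$ of minus the vector of second outputs. Its ideal value is $c(t)$. By (7), every solution of (4) satisfies
$$\|z^0\|\le C_0\|u\|$$
for a constant $C_0$.

**Step 2: the channel.** Let $p_\alpha$ be the reference family, and let $\lambda_\alpha$ be its weights from lemma 3. A *layer* takes an $E$-valued linear combination $z$ of earlier outputs. It has one filter for each profile, with level $1/N$ and input $(p_\alpha+h_\alpha)^\top z$. It returns the linear combination
$$z'=z-\zeta\sum_\alpha\lambda_\alpha(h_\alpha-p_\alpha)\,d_\alpha,\qquad d_\alpha=x_\alpha-p_\alpha^\top z,$$
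where $\zeta>0$ is a small constant.

*The layer transmits the clock.* If $z=c(t)$, then $x_\alpha=c_{j(\alpha)}=p_\alpha^\top c$ is an ideal response, with $Y=Y_\alpha$ from (P2). So ideally $d_\alpha=0$ and $z'=c(t)$.

*The layer contracts at width $k$.* Now let $z$ be an $N\times k$ matrix, and suppose the layer's filters satisfy (4):
$$\langle p_\alpha^\top z+d_\alpha,\;h_\alpha^\top z-d_\alpha\rangle\ge0\quad\text{for all }\alpha. \tag{8}$$
Put $\Delta=\sum_\alpha\lambda_\alpha|d_\alpha|^2$. Summing (8) with weights $\lambda_\alpha$ and using part 1 of lemma 3 gives
$$\sum_\alpha\lambda_\alpha\langle d_\alpha,(h_\alpha-p_\alpha)^\top z\rangle\ge\Delta .$$
Let $C_1=\sum_\alpha\lambda_\alpha|h_\alpha-p_\alpha|^2$ and choose $\zeta=1/C_1$. By Cauchy–Schwarz, in the Frobenius norm,
$$\|z'\|^2\le\|z\|^2-2\zeta\Delta+C_1\zeta^2\Delta=\|z\|^2-\zeta\Delta .$$
The pairs $(z,d)$ satisfying (8) with $\|z\|=1$ form a compact set, by (7). On this set $\Delta>0$, by part 2 of lemma 3. Hence there is a $q<1$ such that (8) implies $\|z'\|\le q\|z\|$.

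Stack $L$ layers to obtain $z^1,\dots,z^L$, and let $o$ be coordinate $0$ of $z^L$. Put
$$g_0=\frac1N\int_0^Nc_0(t)\cos\omega t\,dt=\frac1N\int_0^1\cos\omega t\,dt>0 .$$
Fix $L$ so that $C_0q^L<g_0/4$.

**Step 3: closing the loop.** Give the oscillator firms the rows
$$(Ax)_{u_1}=-\omega u_2+\nu(o-\kappa u_1),\qquad (Ax)_{u_2}=\omega u_1-\nu\kappa u_2,$$
where $\nu>0$ and $\kappa\in(g_0/4,g_0/2)$ will be chosen below.

Let $x$ satisfy (4) at width $k$. Adding the two oscillator inequalities gives
$$\kappa\|u\|^2\le\langle u_1,o\rangle\le C_0q^L\|u\|^2 .$$
So $u=0$, and then all filter outputs vanish by (7) and induction. Thus $A$ is stable at width $k$ for all such $\nu$ and $\kappa$.

**Step 4: the cycle.** For now, let the oscillator follow the linear equations $\dot u_i=(Ax)_{u_i}$. When $\nu=0$, each circle $u=\rho(\cos\omega t,\sin\omega t)$ drives a unique positive periodic solution of the filters. Let $G(\rho)$ be the mean of $o(t)\cos\omega t$ along it.

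Applying lemma 8 to each filter in turn shows that $G(1)\to g_0$ as $T\to\infty$. Fix $T$ with $G(1)>g_0/2$. The function $G$ is smooth. It is also bounded, because $o$ is a fixed combination of outputs whose mean absolute values are at most $2$. So $G(\rho)/\rho\to0$ as $\rho\to\infty$.

By Sard's theorem, we can choose $\kappa\in(g_0/4,g_0/2)$ to be a regular value of $G(\rho)/\rho$. Let $\rho_*>1$ be the first point beyond 1 where this value is attained. Then
$$G(\rho_*)=\kappa\rho_*,\qquad G'(\rho_*)<\kappa. \tag{9}$$

In polar coordinates $(\rho,\varphi)$ for $u$, we have $\dot\rho=\nu(o\cos\varphi-\kappa\rho)$. Writing $v$ for the filter states, the return map to $\varphi=0$ therefore has the smooth form
$$(\rho,v)\mapsto\big(\rho+\nu\,U(\rho,v,\nu),\;V(\rho,v,\nu)\big).$$
At $\nu=0$ it has a curve of fixed points $v=v(\rho)$. Along this curve, $\partial_vV$ is triangular with diagonal entries $e^{-T\beta_iN}<1$, and $U=N(G(\rho)-\kappa\rho)$.

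Apply the implicit function theorem first to $V=v$ and then, using (9), to $U=0$. This gives a fixed point near $(\rho_*,v(\rho_*))$ for all small $\nu>0$. One of its multipliers is
$$1+\nu N\big(G'(\rho_*)-\kappa\big)+O(\nu^2)\in(0,1),$$
and the others are close to the numbers $e^{-T\beta_iN}$. Fix such a $\nu$. We have obtained a stable cycle.

Finally, give both oscillator firms equilibrium value $b$ and learning rate $1/b$. Under (1) they obey $\dot u_i=(1+u_i/b)(Ax)_{u_i}$. For large $b$ this is a $C^1$-small perturbation near the cycle, so the stable cycle persists, with $b+u_i>0$. Passing to the normal form (2) preserves stability at width $k$, by proposition 1. ∎

### Proof of theorem 6

Write (3) as $\dot y=f(y)$. Let $\gamma$ be the stable cycle and $\Theta$ its asymptotic phase from (T3). Define
$$\Gamma(s)=\int_0^1\nabla\Theta(\gamma(t))\cdot\dot\gamma(t+s)\,dt .$$
Since $\gamma$ is real-analytic and periodic, so is $\Gamma$. It has mean zero and $\Gamma(0)=1$, so it is not constant.

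A **phase network** is a system on a torus of the form
$$\dot\psi_a=\sum_bC_{ab}\,\Gamma(\psi_b-\psi_a), \tag{10}$$
with a distinguished index $\star$ whose row of $C$ is zero and whose phase is $\psi_\star=0$. Because $\Gamma(0)=1$, the diagonal of $C$ contributes arbitrary constants to the other equations. We first show that phase networks are universal.

**Lemma 9.** *There are a phase network, an $(r+1)$-attracting manifold $W$ of it, and a smooth map $\mathrm{pr}$ from a neighborhood of $W$ to $M$, with the following property. The restriction $\mathrm{pr}|_W$ is a diffeomorphism, and it carries (10) to a vector field within $\epsilon/2$ of $F$ in $C^r$.*

*Proof.* **An activation function.** Choose $u_*$ with $\Gamma'(-u_*)\ne0$, and let $\varsigma$ be the sign of this derivative. Put
$$g(u,s)=\varsigma\big[\Gamma(-u)-\Gamma(-u_*)+s\,\Gamma'(-u)\big].$$
Then $g(u_*,0)=0$ and $\partial_ug(u_*,0)<0$. So on some interval $|s|<s_0$ there is an analytic root $u=\sigma(s)$ along which $\partial_ug<0$. It satisfies $\sigma'(0)=1$. Put $\phi(s)=\Gamma(\sigma(s))$.

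We claim that $\phi$ is not a polynomial. The local inverse of $\sigma$ is
$$S(u)=\frac{\Gamma(-u_*)-\Gamma(-u)}{\Gamma'(-u)},$$
which is meromorphic near the real axis. If $\phi$ were a polynomial, the identity $\Gamma=\phi\circ S$ would extend along the whole axis, and $\phi$ would be nonconstant. But $S$ has a pole wherever $\Gamma(-u)$ is maximal, since the denominator vanishes there and the numerator does not. This contradicts the boundedness of $\Gamma$.

Every derivative of $\phi$ therefore has isolated zeros. Pick $|b|<s_0/2$ at which none of them vanishes. Differentiating $\phi(b+\xi\cdot z)$ in $\xi$ at $\xi=0$ produces a nonzero multiple of every monomial in $z\in\mathbb R^m$. Hence the functions $\phi(b+\xi\cdot z)$ with $|\xi|<s_0/2$ span a dense subspace of $C^{r+1}$ on the closed unit ball.

**A slow–fast system.** Embed $M$ in the open unit ball of some $\mathbb R^m$. Extend $F$ to a smooth vector field for which $M$ is $(r+1)$-attracting, by adding a strong contraction along the normal directions. Approximate the extension in $C^{r+1}$ by a field with components
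$$\hat F_a(z)=\sum_lc_{al}\,\phi(b+\xi_l\cdot z),\qquad |\xi_l|<s_0/2 .$$
By (T1), $\hat F$ has an $(r+1)$-attracting manifold as close to $M$ as we like.

Let $d\ge1$ be the order of vanishing of $\Gamma-1$ at $0$. Consider
$$\dot z_a=\sum_lc_{al}\Gamma(u_l)\quad(1\le a\le m),\qquad \mu\dot z_0=1-z_0^{\,d},\qquad \mu\dot u_l=g(u_l,\,bz_0+\xi_l\cdot z). \tag{11}$$
The fast equations have the root $z_0=1$, $u_l=\sigma(b+\xi_l\cdot z)$. Their Jacobian there is triangular with negative diagonal, and the reduced field is $\hat F$. By (T2), for small $\mu$ the system (11) has an $(r+1)$-attracting manifold.

Let $\mathrm{pr}$ send a state to the point of $M$ nearest to $z=(z_1,\dots,z_m)$. It maps this manifold diffeomorphically onto $M$. The induced vector field is within $\epsilon/4$ of $F$ in $C^r$, provided the approximation is good enough and $\mu$ is small enough. Fix these choices.

**A phase network.** For $\delta>0$, take the phases to be $\delta z_0,\dots,\delta z_m$ and the $u_l$, together with $\psi_\star=0$. Write $\xi_{l0}=b$, and let
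$$
\begin{aligned}
\dot z_a&=\sum_lc_{al}\,\Gamma(u_l-\delta z_a)\qquad(1\le a\le m),\\
\mu\dot z_0&=\frac{\Gamma(-\delta)-\Gamma(-\delta z_0)}{\Gamma(-\delta)-1},\\
\mu\dot u_l&=\varsigma\Big[\Gamma(-u_l)-\Gamma(-u_*)+\sum_{a=0}^m\xi_{la}\,\frac{\Gamma(\delta z_a-u_l)-\Gamma(-u_l)}{\delta}\Big].
\end{aligned}
$$
Each right side is a constant plus a linear combination of terms $\Gamma(\text{another phase}-\text{own phase})$. So this is a phase network. As $\delta\to0$, it converges to (11) with all derivatives on compact sets. The lemma follows from (T1) for small $\delta$. ∎

We now prove the theorem. Let $C$ be the matrix from lemma 9. In logarithmic coordinates, the game $(I+\nu C)\otimes A$ has dynamics
$$\dot y^a=f(y^a)+\nu\sum_bC_{ab}\,f(y^b).$$

**Reduction to phases.** At $\nu=0$, the product of the cycles is an invariant torus on which the flow is a translation. It is therefore $r'$-attracting for every $r'$. Take $r'=r+4$. By (T1), the torus persists as an attractor for small $\nu$.

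Use the phases $\theta_a=\Theta(y^a)$ as coordinates on it. Then $\dot\theta_\star=1$ exactly, and
$$\dot\theta_a=1+\nu\sum_bC_{ab}\,\nabla\Theta(\gamma(\theta_a))\cdot\dot\gamma(\theta_b)+O(\nu^2).$$
Here and below, remainders are measured in $C^{r+1}$.

Put $\theta=\theta_\star$ and $\psi_a=\theta_a-\theta$. Then $\dot\psi=\nu X(\psi,\theta)+O(\nu^2)$ for a smooth field $X$, whose average $\bar X$ over $\theta$ is the right side of (10). Replace $\psi$ by $\psi-\nu\int_0^\theta(X-\bar X)(\psi,s)\,ds$. This near-identity change of variables gives
$$\dot\psi=\nu\bar X(\psi)+O(\nu^2),\qquad\dot\theta=1. \tag{12}$$

**The attractor.** Let $\Phi_\nu$ be the return map of (12) to $\theta=0$. Rescaling time by $\nu$ shows that the iterate $\Phi_\nu^{\lfloor1/\nu\rfloor}$ converges in $C^{r+1}$ to the time-one map of $\bar X$. By (T1), the largest invariant set of this iterate in a fixed neighborhood of $W$ is an attracting manifold $W_\nu$. Moreover, $W_\nu\to W$ in $C^{r+1}$.

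The sets $\Phi_\nu^{\pm1}(W_\nu)$ lie in the same neighborhood and are invariant under the iterate. So they are contained in $W_\nu$, which gives $\Phi_\nu(W_\nu)=W_\nu$. The orbit of $W_\nu$ under (12) is thus a closed invariant manifold. It is an attractor within the torus, and hence an attractor of the game by (T4).

For $0\le\theta\le1$, the flow maps of (12) are $O(\nu)$-close to the identity in $C^{r+1}$, jointly in $(\psi,\theta)$. The invariant manifold therefore converges in $C^{r+1}$ to $W\times\mathbb R/\mathbb Z$. For small $\nu$, the pair $(z,\theta)=(\mathrm{pr}(\psi),\theta)$ gives coordinates on it. By (12) and lemma 9,
$$\dot z=\nu\big(F(z)+e(z,\theta)\big),\qquad\|e\|_{C^r}\le\epsilon/2+o(1)\quad\text{as }\nu\to0 .$$
So $\|e\|_{C^r}<\epsilon$ for all small $\nu$. ∎

### Proof of theorem 7

Take $A$ from theorem 5, and multiply it by a positive constant so that its stable cycle has period 1. Take $C$ from theorem 6. The direct sum $I\otimes A$ is stable at width $k$. By part 1 of proposition 1, so is $(I+\nu C)\otimes A$ for all small $\nu>0$. By theorem 6, this matrix also realizes $F$ to $C^r$-accuracy $\epsilon$ once $\nu$ is small enough. ∎
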